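# A Sharp Uniqueness Threshold for Separated Birkhoff Mixtures and Double Decompositions on $S_4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call two matrices with nonzero entries separated if their odds ratios differ on every $2\times2$ submatrix. We prove that a mixture of $k\ge2$ pairwise separated Birkhoff components on $S_n$ has no other decomposition into at most $k$ components when $n\ge2k+1$. The competing components may be complex or lie on the boundary. For every $2\le n\le2k$ we construct positive, pairwise separated counterexamples. For two components on $S_4$ the failure is generic. A general point of the complex secant variety has exactly two decompositions, and on a nonempty open set of positive parameters both are strictly positive. This secant variety is self-dual. We also give positive integer data on $S_4$ with a strict likelihood maximum on the boundary of parameter space whose distribution is not a local maximum on the model. No proof uses a computer calculation.

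## 1 The model and the results

For a complex $n\times n$ matrix $T$, write

$$w_T(\sigma)=\prod_{i=1}^nT_{i,\sigma(i)}\qquad(\sigma\in S_n).$$

The faces of the Birkhoff polytope are obtained by setting entries to zero. The vectors $w_T$ therefore fill the affine cone $V_n$ over the Birkhoff toric variety [2], and the nonnegative points of $V_n$ come from nonnegative matrices. The *closed $k$-component model* $\mathcal M_{n,k}$ consists of the probability vectors that are sums of at most $k$ such points. A *decomposition of length $l$* of a vector $q$ is an unordered list of $l$ nonzero points of $V_n$ with sum $q$. Weights can always be absorbed into a row.

A matrix is *full* if no entry is zero. A *block* is a set $Q=\{i,i'\}\times\{j,j'\}$ with $i<i'$ and $j<j'$. The odds ratio of a full matrix on $Q$ is

$$\rho_Q(T)=\frac{T_{ij}T_{i'j'}}{T_{ij'}T_{i'j}}.$$

Two full matrices have proportional vectors $w$ exactly when all their odds ratios agree. They are *separated* if their odds ratios differ on every block.

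Ferudun [1] found three strict likelihood modes on $\mathcal M_{4,2}$. To pass from parameters to distributions, that paper shows by an exact computation that one particular vector has a unique nonnegative decomposition [1, Lemma 3.1]. The computation has a second root, which is discarded because it violates nonnegativity. We explain that root and determine how far uniqueness extends for separated components.

**Theorem 1.1.** *Let $k\ge2$.*

*(a) If $n\ge2k+1$ and $A_1,\dots,A_k$ are pairwise separated, then $w_{A_1}+\dots+w_{A_k}$ has no other decomposition of length at most $k$.*

*(b) If $2\le n\le2k$, there are $2k$ pairwise separated positive matrices with*
$$w_{A_1}+\dots+w_{A_k}=w_{B_1}+\dots+w_{B_k}.$$

Let $X\subset\mathbb P^{23}$ be the second secant variety of the $S_4$ Birkhoff variety, and let $\widehat X$ be its affine cone. It has the expected dimension, so a general point has finitely many decompositions of length two. The word *general* will always refer to a dense Zariski-open set.

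**Theorem 1.2.**

*(a) A general point of $\widehat X$ has exactly two decompositions of length two.*

*(b) There is a nonempty open set of pairs $(A,B)$ of positive $4\times4$ matrices for which $w_A+w_B$ has exactly two decompositions of length two, both given by positive matrices.*

*(c) The projective dual of $X$ is the image of $X$ under $(p_\sigma)\mapsto(\operatorname{sgn}(\sigma)p_\sigma)$.*

Thus, for $n\ge2$, the two-component model is identifiable outside a null set of parameters if and only if $n\ge5$. The cases $n=2,3$ fail by a parameter count. The case $n=4$ fails although it has only 19 parameters in a simplex of dimension 23.

Section 4 shows that a second decomposition can destroy a likelihood mode. The example uses the matrices of [1] with every entry 5 changed to 3.

The standard route to identifiability is Kruskal's theorem [3, 4]. Applied to disjoint $2\times2$ blocks, its multiway form [5] needs $2k-1$ blocks under our hypothesis, hence $n\ge4k-2$. Theorem 1.1 lowers this to the optimal $2k+1$. Our notion of separation is modeled on the one used for product mixtures in [6]. For Plackett–Luce mixtures, Zhao, Piech and Xia [7] proved nonidentifiability for $n\le2k-1$, proved this tight for $k=2$, and conjectured that it is tight in general. Our proof of Theorem 1.1(b) uses divided differences as theirs does, but the Birkhoff threshold is one step higher. Criteria such as [8] allow many more components when $n$ is large. They concern general points only, and their numerical hypothesis is never met for $n\le5$.

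Elliptic normal curves are a known cause of double decompositions. See Chiantini and Ciliberto [9], the example $(\mathbb P^1)^5$ of Bocci and Chiantini [10], and the study of real quartics in [11]. Theorem 1.2 rests on finding such curves in the Birkhoff variety.

## 2 Linear independence of separated components

We use Rado's theorem [12]: subspaces $E_1,\dots,E_m$ have linearly independent representatives $x_i\in E_i$ if and only if $\dim\sum_{i\in I}E_i\ge|I|$ for every $I$. In that case general representatives are independent.

Let $T_0,\dots,T_r$ be pairwise separated, and let $J$ be a set of columns. Write $D_{si}$ for the diagonal matrix with entries $T_{s,ij}$, $j\in J$. For $v=(v_1,\dots,v_r)\in(\mathbb C^J)^r$ and a row $i$, put

$$E_i=\{x\in\mathbb C^J:\langle D_{si}x,v_s\rangle=0\text{ for }s=1,\dots,r\},\tag{1}$$

where the pairing is the standard bilinear one. For general $v$, each $E_i$ taken by itself is a general subspace of dimension $|J|-r$.

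**Lemma 2.1.** *If $|J|=r+2$ and $v$ is general, then every set $I$ of rows with $1\le|I|\le r+1$ satisfies*
$$\dim\sum_{i\in I}D_{0i}E_i\ge|I|+1.$$

*Proof.* We use induction on $r$. The case $r=0$ is clear. Let $r\ge1$. Dividing all matrices entrywise by $T_0$ preserves separation and replaces $E_i$ by $D_{0i}E_i$. So assume that $T_0$ is the all-ones matrix.

First take a set $J'$ of $r+1$ columns, and let $L_i\subset\mathbb C^{J'}$ be the spaces defined as in (1). We claim that, for general $v$, they are lines and any $r$ of them are independent.

Fix a set $I$ of $r$ rows and general $v_1,\dots,v_{r-1}$. Let $F_i\subset\mathbb C^{J'}$ be the planes cut out by the first $r-1$ conditions, and put $G_i=D_{ri}F_i$. Apply the induction hypothesis twice, with $T_0$ and with $T_r$ as the distinguished matrix. In each of the families $(F_i)_{i\in I}$ and $(G_i)_{i\in I}$, any $m\ge1$ members span dimension at least $m+1$.

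Choose general $x_i\in F_i$. By Rado's theorem the $x_i$ are independent, and the $D_{ri}x_i$ span a hyperplane. Rado's condition still holds for $(G_i)$ when one member is repeated, so this hyperplane contains no $G_i$. Take $v_r$ to be its normal vector. Then $L_i=\mathbb Cx_i$ for all $i\in I$. Being independent lines is an open condition on $v$, so the claim follows.

Now let $|J|=r+2$ and put $E_I=\sum_{i\in I}E_i$. For general $v$, the plane $E_i$ lies in no coordinate hyperplane. Its intersection with $\{x_j=0\}$ is the line $L_i$ for $J'=J\setminus\{j\}$. The claim gives

$$\dim E_I\ge\min(|I|,r)+1.$$

Only the case $|I|=r+1$ remains. Suppose that $E_I$ is a hyperplane $y^\perp$ for general $v$, and fix such a $v$. Since $y\in E_i^\perp$, there are scalars $c_{is}$ with

$$y_j=\sum_{s=1}^rc_{is}T_{s,ij}v_{sj}\qquad(i\in I,\ j\in J).\tag{2}$$

Fix a column $j$, and let $\bar y$ be the restriction of $y$ to $J'=J\setminus\{j\}$. It is nonzero because $E_I$ is not a coordinate hyperplane. It is orthogonal to the lines $L_i$, $i\in I$, which span dimension at least $r$ in $\mathbb C^{J'}$. Hence $\bar y$ is determined up to scale by the entries of $v$ outside column $j$. Since $L_i$ is a line, the restrictions of the $r$ vectors $D_{si}v_s$ to $J'$ are independent. Thus $\bar y$ determines all the $c_{is}$.

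We may therefore vary $(v_{1j},\dots,v_{rj})$ in an open set while keeping the same coefficients in (2). The right-hand side of (2) remains independent of $i$. It follows that $c_{is}T_{s,ij}$ is independent of $i\in I$ for each $s$.

This holds for every $j\in J$. Choose $s$ for which some $c_{is}$ is nonzero. Then the rows of $T_s$ indexed by $I$ are proportional on $J$. As $|I|\ge2$, some odds ratio of $T_s$ equals 1. This contradicts separation from $T_0$. □

For a matrix $Y$, define a linear form on $\mathbb C^{S_n}$ by

$$f_Y(q)=\sum_\sigma\operatorname{sgn}(\sigma)w_Y(\sigma)q_\sigma.\qquad\text{Then}\qquad f_Y(w_T)=\det(T\circ Y),\tag{3}$$

where $\circ$ is the entrywise product.

**Proposition 2.2.** *The vectors $w_T$ of at most $n-1$ pairwise separated $n\times n$ matrices are linearly independent.*

*Proof.* Call the matrices $T_0,\dots,T_r$, with any one of them as $T_0$. Restricting to permutations that fix all symbols above $r+2$ reduces the problem to $n=r+2$.

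By Lemma 2.1, the $n$ spaces $D_{0i}E_i$ satisfy Rado's condition. So there is a matrix $Y$, with row $i$ in $E_i$, such that $T_0\circ Y$ is invertible. For $s\ge1$, definition (1) gives $(T_s\circ Y)v_s=0$. Thus $f_Y$ vanishes on $w_{T_1},\dots,w_{T_r}$ and not on $w_{T_0}$. □

## 3 The uniqueness threshold

The competing components in Theorem 1.1(a) need not be full or separated. We show that a zero entry, or a repeated odds ratio, lets us remove terms quickly enough for an induction.

**Proposition 3.1.** *Let $0\le l\le k$ and $k+l\le n-1$. Let $A_1,\dots,A_k$ be pairwise separated, and let $B_1,\dots,B_l$ be arbitrary complex matrices with*
$$\sum_{s=1}^kw_{A_s}=\sum_{h=1}^lw_{B_h}.\tag{4}$$
*Then $l=k$, and the two lists of summands agree up to order.*

*Proof.* We use induction on $n$. The cases $k\le1$ are immediate, and Proposition 2.2 settles $l=0$. Assume $k\ge2$ and $l\ge1$, so that $n\ge4$.

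Suppose $B_{h,ij}=0$. Restricting (4) to $\sigma(i)=j$ gives an identity of size $n-1$ with $k$ separated terms on the left and at most $l-1$ terms on the right. This contradicts the induction hypothesis. Hence every $B_h$ is full.

Take a block $Q=\{i,i'\}\times\{j,j'\}$ and a scalar $\rho$. Restrict (4) to $(\sigma(i),\sigma(i'))=(j,j')$, and subtract $\rho$ times its restriction to $(\sigma(i),\sigma(i'))=(j',j)$. The result is an identity of size $n-2$ on the complementary submatrix $Q^c$. In it, the term of each matrix $T$ has the coefficient

$$T_{ij'}T_{i'j}\bigl(\rho_Q(T)-\rho\bigr).\tag{5}$$

At most one term on the left disappears. If two of the $B_h$ had $\rho_Q(B_h)=\rho$, at least $k-1$ terms would remain on the left and at most $l-2$ on the right. There would be at most $n-3$ terms in all, again contradicting the induction hypothesis. So the $B_h$ are pairwise separated.

Call $(Q,s)$ *matched* if $\rho_Q(A_s)=\rho_Q(B_h)$ for some $h$. Since (4) is a linear dependence, Proposition 2.2 shows that a matched pair exists. For any matched pair, taking $\rho=\rho_Q(A_s)$ in (5) removes exactly one term from each side. The induction hypothesis gives $l=k$, hence $n\ge5$. It also gives the following statement.

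> (∗) If $(Q,s)$ is matched and $s'\ne s$, then some $B_{h'}$ has the same odds ratios as $A_{s'}$ on every block in $Q^c$.

Join two blocks if they share no row and no column. For $n\ge5$, the disjointness graph on two-element subsets of $\{1,\dots,n\}$ is connected and contains a 5-cycle. Therefore any two blocks are joined by walks of every sufficiently large length. Combine such a walk with a walk of the same length in the complete graph on $\{1,\dots,k\}$. Repeated use of (∗) shows that every pair $(Q,s)$ is matched.

Each block $Q$ now determines a unique bijection $\pi_Q$ with $\rho_Q(A_s)=\rho_Q(B_{\pi_Q(s)})$. By (∗) with $s=1$ and $s=2$, any two neighbors of a block have the same bijection. Walks of even length then show that $\pi_Q=\pi$ does not depend on $Q$. Hence $w_{B_{\pi(s)}}=c_sw_{A_s}$ for scalars $c_s$. Proposition 2.2 and (4) give $c_s=1$. □

*Proof of Theorem 1.1.* Part (a) is contained in Proposition 3.1.

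For (b), put $m=2k$ and let $T(t)$ have entries $i+tj$. Choose $0<t_1<\dots<t_m$ with product 1, and set $F(t)=\prod_s(t-t_s)$. For every $\sigma$, the polynomials

$$(1+t)^{m-n}\,w_{T(t)}(\sigma)\qquad\text{and}\qquad n!\,F(t)$$

have degree $m$. Their leading and constant coefficients all equal $n!$. Their difference is thus $t\,h(t)$ with $\deg h\le m-2$. Lagrange interpolation gives $\sum_sh(t_s)/F'(t_s)=0$, that is,

$$\sum_{s=1}^m\frac{(1+t_s)^{m-n}}{t_sF'(t_s)}\,w_{T(t_s)}=0.$$

The coefficients alternate in sign, so $k$ are positive and $k$ are negative. It remains to arrange separation. On the block $Q=\{i,i'\}\times\{j,j'\}$,

$$\frac1{1-\rho_Q(T(t))}=\frac{ii'/t+ij+i'j'+jj't}{(i-i')(j-j')}.$$

Distinct $t,t'>0$ give the same value only when $tt'=ii'/(jj')$. Since $m\ge4$, no product $t_st_{s'}$ is constant under the constraint $\prod_st_s=1$. We can therefore avoid these finitely many conditions. □

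## 4 A parameter maximum that is not a mode

From now on $n=4$. As in [1], fix the last row and column of both matrices at 1, and write

$$p=\frac{R}{\sum_\sigma R_\sigma},\qquad R=t\,w_A+w_B,\qquad \ell_u(p)=\sum_\sigma u_\sigma\log p_\sigma.$$

The 19 parameters are $t$ and the upper $3\times3$ entries of $A$ and $B$. Put

$$H(a,b)=\begin{pmatrix}a&b&b&1\\b&a&b&1\\b&b&a&1\\1&1&1&1\end{pmatrix}.$$

The modes of [1] use $H(3,2)$ and $H(0,5)$. We use

$$t=18,\qquad A=H(3,2),\qquad B=H(0,3).\tag{6}$$

The table defines two vectors $q$ and $g$. The letters $i,j,k$ denote distinct elements of $\{1,2,3\}$.

| $\sigma$ | id | $(ij)$ | $(ijk)$ | $(i4)$ | $(ij4)$ | all others |
|---|---|---|---|---|---|---|
| number of $\sigma$ | 1 | 3 | 2 | 3 | 6 | 9 |
| $w_{H(a,b)}$ | $a^3$ | $ab^2$ | $b^3$ | $a^2$ | $ab$ | $b^2$ |
| $q$ | 486 | 216 | 171 | 162 | 108 | 81 |
| $g$ | $-4$ | 3 | 0 | 8 | $-6$ | 0 |

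Comparing the six columns gives

$$q=18\,w_{H(3,2)}+w_{H(0,3)}=\frac{486}{49}\,w_{H(7/3,\,7/3)}+\frac{243}{25}\,w_{H(10/3,\,5/3)}.\tag{7}$$

**Lemma 4.1.** *In this gauge, the map $(\alpha,A,\beta,B)\mapsto\alpha w_A+\beta w_B$ has injective differential at the matrices in (6) whenever $\alpha\beta\ne0$. In particular, $\dim\widehat X=20$.*

*Proof.* A kernel vector gives a relation

$$w_AL+w_BL'+\sum_{i=1}^3\gamma_i\frac{\partial w_B}{\partial B_{ii}}=0.$$

Here $L(\sigma)=c+\sum_iL_{i,\sigma(i)}$, with $L_{ij}=0$ in the last row and column. The function $L'$ has the same form, with $L'_{ii}=0$ in addition.

At the identity and at each $(i4)$, only the first term survives. So $L$ vanishes at these four permutations, which gives $L_{ii}=0$ and $c=0$.

Let $\{i,j,k\}=\{1,2,3\}$. At $(jk4)$ the relation reads $6L_{jk}+3\gamma_i=0$, and the same holds for $L_{kj}$. At $(jk)$ it reads $12(L_{jk}+L_{kj})+9\gamma_i=0$. Together these force $\gamma_i=L_{jk}=0$.

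Hence $L'$ vanishes on the support of $w_B$. Subtracting its values at $(ijk)$ and $(ijk4)$ gives $L'_{ki}=0$, and then its constant term is zero too. The kernel is trivial. Since $\dim V_4=10$, the dimension statement follows. □

The dimension of $X$ is already recorded in [1]. We have included the argument because the next result needs injectivity at (6).

**Theorem 4.2.** *Take the counts $u_\sigma=q_\sigma(N+g_\sigma)$, where $N$ is a sufficiently large integer. Then (6) is a strict local maximum of the likelihood on the nonnegative parameter space. The Hessian there is negative definite, the 16 active scores vanish, and the three inward derivatives are negative. Its distribution has full support and is not a local maximum of $\ell_u$ on $\mathcal M_{4,2}$.*

*Proof.* The counts are positive for $N\ge7$. Put $\Gamma(T)=\langle g,w_T\rangle$. From the table,

$$\Gamma(H(a,b))=-a(2a-3b)(2a+3b-12).$$

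At $(3,2)$ this polynomial vanishes with both partial derivatives. At $(0,3)$ it vanishes with its $b$-derivative, and its $a$-derivative is $-27$. Moreover, $\Gamma$ is invariant under simultaneous permutations of the first three rows and columns. So $\Gamma$ and its nine partial derivatives vanish at $A$. At $B$, it vanishes with its six off-diagonal derivatives, and each diagonal derivative is $-9$. In particular, $\langle g,q\rangle=0$.

The log-likelihood is therefore $Nf_0+f_1$, where

$$f_0=\sum_\sigma q_\sigma\log p_\sigma,\qquad f_1=\sum_\sigma q_\sigma g_\sigma\log R_\sigma.$$

Both functions are analytic in a full neighborhood of (6) in $\mathbb R^{19}$, and $R=q$ at that point.

The gradient of $f_0$ vanishes there. Its Hessian is a negative multiple of $\sum_\sigma(dp_\sigma)^2/p_\sigma$, which is definite by Lemma 4.1. The gradient of $f_1$ equals that of $t\,\Gamma(A)+\Gamma(B)$. It is $-9$ in the coordinates $B_{11},B_{22},B_{33}$ and zero elsewhere. For large $N$, the Hessian of $Nf_0+f_1$ is negative definite. Taylor's formula now gives a strict local maximum subject to $B_{ii}\ge0$.

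Let $W$ be the last summand in (7). For small $\varepsilon>0$, the normalization of $q+\varepsilon W$ lies in $\mathcal M_{4,2}$. The derivative of $\ell_u$ along this path at $\varepsilon=0$ is

$$\langle g,W\rangle=\frac{243}{25}\cdot\frac{50}{27}=18>0.$$

So the distribution is not a local maximum. □

All the local conditions checked in [1, Lemma 2.1] thus hold at (6), without producing a mode. The analysis of the fiber in [1] cannot be omitted.

## 5 Elliptic quartics and double decompositions

Let $\theta$ be the odd Jacobi theta function for $\Lambda=\mathbb Z+\tau\mathbb Z$. It has simple zeros exactly on $\Lambda$, and

$$\theta(z+1)=-\theta(z),\qquad\theta(z+\tau)=-e^{-\pi\mathrm i\tau-2\pi\mathrm iz}\theta(z).$$

The products $\prod_{i=1}^d\theta(t+z_i)$ with a fixed sum $\sum z_i$ are sections of one line bundle of degree $d$ on $\mathbb C/\Lambda$. Its space of sections has dimension $d$.

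For $x,y\in\mathbb C^4$ and a full matrix $G$, define

$$T(t)_{ij}=G_{ij}\,\theta(x_i-y_j+t),\qquad M(s)_{ij}=G_{ij}^{-1}\,\theta(x_i+y_j+s).\tag{8}$$

Let $P$ be the connected complex manifold of parameters $(\tau,x,y,G,t_1,t_2,\lambda)$ for which $T(t_1)$ and $T(t_2)$ are full and $\lambda\ne0$. Define

$$\Psi:P\to V_4\times V_4,\qquad\Psi=(w_{T(t_1)},\ \lambda w_{T(t_2)}).$$

Korepanov [13] used a theta-function parametrization of general $4\times4$ matrices to solve a birational dynamical system. The next lemma is a statement of that kind. We claim no novelty for it, but prove the form that we need.

**Lemma 5.1.** *The image of $\Psi$ contains a dense Zariski-open set. Consequently, $\Psi$ is a submersion outside a proper analytic subset of $P$, and the preimage of any proper subvariety is a proper analytic subset.*

*Proof.* We first show that a general $4\times4$ matrix is an entrywise quotient $K'/K$ of full matrices of rank two. It suffices to find one pair at which the quotient map is a submersion. Take

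$$K=\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&1&2&2\\1&1&2&2\end{pmatrix},\qquad K'_{ij}=i+j.$$

Suppose $\sum W_{ij}\,d\log(K'_{ij}/K_{ij})$ vanishes on all tangent directions. Then the columns and rows of $W/K$ are orthogonal to the column and row spaces of $K$, respectively. The same holds for $W/K'$ and $K'$. The conditions for $K$ give

$$W_{2j}=-W_{1j},\quad W_{4j}=-W_{3j},\quad W_{i2}=-W_{i1},\quad W_{i4}=-W_{i3}.$$

The column space of $K'$ contains the all-ones vector, so

$$\frac{W_{1j}}{(j+1)(j+2)}+\frac{W_{3j}}{(j+3)(j+4)}=0\qquad(j=1,2,3,4).$$

The ratio of the two denominators is strictly increasing in $j$. Comparing $j=1,2$ and then $j=3,4$ gives $W=0$, as required.

Up to row and column scaling, a general matrix therefore has entries $(a_i'-b_j')/(a_i-b_j)$, where the sixteen numbers may be taken general. The eight points $(a_i,a_i')$ and $(b_j,b_j')$ lie on a smooth curve of bidegree $(2,2)$ in $\mathbb P^1\times\mathbb P^1$. Identify this curve with $\mathbb C/\Lambda$. Its two coordinate functions are elliptic functions of order two. If such a function $\phi$ has poles $e_1,e_2$, comparison of divisors gives

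$$\phi(\xi)-\phi(\eta)=c\,\frac{\theta(\xi-\eta)\,\theta(\xi+\eta-e_1-e_2)}{\theta(\xi-e_1)\theta(\xi-e_2)\theta(\eta-e_1)\theta(\eta-e_2)}.$$

Let $x_i$ and $-y_j$ be lifts of the eight points. The factors $\theta(\xi-\eta)$ cancel in the quotient. So a general matrix has entries

$$\alpha_i\beta_j\,\frac{\theta(x_i-y_j+t_2)}{\theta(x_i-y_j+t_1)}.$$

Apply this to $B/A$ for a general pair $(A,B)$. Choose $G$ so that $T(t_1)=A$, and put $\lambda=\prod_i\alpha_i\prod_j\beta_j$. Then $\Psi=(w_A,w_B)$. The remaining assertions follow from Sard's theorem and the connectedness of $P$. □

**Lemma 5.2.** *Suppose the sixteen numbers $y_j-x_i$ are distinct modulo $\Lambda$.*

*(i) The map $t\mapsto[w_{T(t)}]$ embeds $\mathbb C/\Lambda$ as an elliptic normal quartic $C$ spanning a $\mathbb P^3$. The same holds for $s\mapsto[w_{M(s)}]$.*

*(ii) For all $s,t$, the matrix $T(t)\circ M(s)$ has rank at most two.*

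*(iii) If $B$ is full and $B\circ M(s)$ has rank at most two for all $s$, then $[w_B]\in C$.*

*Proof.* On a $d\times d$ submatrix of $T(t)$, the $d!$ permutation products are sections of one line bundle of degree $d$. They span all its sections, by induction on $d$. Indeed, those using a fixed entry $(i,j)$ span dimension $d-1$ and vanish at $t=y_j-x_i$. A product avoiding that entry does not vanish there.

For $d=4$ this proves (i) for $T$, and for $d=3$ it gives a smooth plane cubic. The hypothesis also makes the sixteen numbers $x_i+y_j$ distinct modulo $\Lambda$, so the same arguments apply to $M$.

Column $j$ of $T(t)\circ M(s)$ consists of the values at $x_1,\dots,x_4$ of

$$z\mapsto\theta(z+t-y_j)\,\theta(z+s+y_j).$$

The two shifts have sum $s+t$ for every $j$. These four functions lie in a two-dimensional space, which proves (ii).

For (iii), restrict all matrices to a $3\times3$ submatrix. In $\mathbb C^6$, the vectors $w_{T(t)}$ span a three-dimensional space $\Pi$. The forms $f_{M(s)}$ span a three-dimensional space, which annihilates $\Pi$ by (ii) and (3). Their common kernel is therefore exactly $\Pi$. The hypothesis on $B$ gives $w_B\in\Pi$.

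The vector $w_B$ also satisfies the cubic equation

$$\prod_{\sigma\text{ even}}p_\sigma=\prod_{\sigma\text{ odd}}p_\sigma.$$

The six coordinates have different zero sets on the curve, so they are pairwise nonproportional on $\Pi$. By unique factorization, the equation does not vanish identically on $\Pi$. It therefore cuts out exactly the smooth plane cubic. Thus, on each $3\times3$ submatrix, $B$ has the odds ratios of $T(t)$ for some $t\in\mathbb C/\Lambda$.

We must show that $t$ does not depend on the submatrix. On a block $\{i,i'\}\times\{j,j'\}$, the odds ratio of $T(t)$ is an elliptic function of order two. If it agrees at distinct points $t,t'$, then

$$t+t'\equiv y_j+y_{j'}-x_i-x_{i'}\pmod\Lambda.$$

This cannot hold for two blocks that differ in exactly one index. Any two $3\times3$ submatrices with the same rows, or with the same columns, share two such blocks. Hence all sixteen submatrices give the same $t$, and $w_B$ is proportional to $w_{T(t)}$. □

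*Proof of Theorem 1.2.* By Lemma 4.1, addition $V_4\times V_4\to\widehat X$ is a dominant map between irreducible varieties of dimension 20. By generic smoothness, there is a dense Zariski-open set $\Omega$ of smooth points of $\widehat X$ with the following properties.

- All points of $\Omega$ have the same finite number of decompositions of length two.
- Each such decomposition consists of nonproportional vectors of full matrices.
- The tangent spaces of $V_4$ at the two summands together span the tangent space of $\widehat X$.

*(a)* For a parameter in $P$, put $q=w_{T(t_1)}+\lambda w_{T(t_2)}$. For almost every parameter, Lemma 5.2 applies, and $q\in\Omega$ by Lemma 5.1.

The secant lines of $C$ sweep out a dense part of its span. A general point of that span lies on exactly two of them, because projection from it gives a nodal plane quartic of geometric genus one. By Fubini's theorem, $[q]$ has this property for almost every parameter as well. Fix a parameter with all these properties.

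By (3),

$$\frac{\partial}{\partial T_{ij}}f_{M(s)}(w_T)=M(s)_{ij}\operatorname{cof}_{ij}\bigl(T\circ M(s)\bigr).\tag{9}$$

Lemma 5.2(ii) shows that $f_{M(s)}$ annihilates the tangent spaces of $V_4$ at both summands. It therefore annihilates the tangent space of $\widehat X$ at $q$.

Let $q=w_B+w_{B'}$ be any decomposition. Then (9) vanishes at $B$ and at $B'$. So $B\circ M(s)$ and $B'\circ M(s)$ have rank at most two whenever $M(s)$ is full, and by continuity for all $s$. Lemma 5.2(iii) puts both summands on $C$. The decompositions of $q$ are thus given by the two secant lines. Their number is two throughout $\Omega$.

*(c)* At the point $q$ just considered, the conormal space of $\widehat X$ has dimension $24-20=4$. By Lemma 5.2(i), it equals the span of the forms

$$f_{M(s)}=\operatorname{sgn}\cdot\,w_{M(s)}.$$

The combinations of two such forms are dense in this span, and they lie in $\operatorname{sgn}\cdot\widehat X$. The points $q$ in question are Zariski dense in $\widehat X$. Hence the dual variety is contained in $\operatorname{sgn}\cdot X$.

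Conversely, for almost every $(\tau,x,y,G)$, all combinations $f_{M(s_1)}+\mu f_{M(s_2)}$ lie in the cone over the dual variety. Replacing $(y,G_{ij})$ by $(-y,G_{ij}^{-1})$ turns $T$ into $M$. By Lemma 5.1, these combinations are therefore Zariski dense in $\operatorname{sgn}\cdot\widehat X$.

*(b)* In the definition of $T(t)$, replace $\theta$ by

$$\vartheta(z)=\sum_{m\in\mathbb Z}e^{\pi\mathrm im^2\tau+2\pi\mathrm imz}.$$

Since $\theta(z+\frac{1+\tau}2)$ is a constant multiple of $e^{-\pi\mathrm iz}\vartheta(z)$, this only translates $t$ and rescales rows and columns. Lemmas 5.1 and 5.2(i) remain valid. We have $\vartheta(z+1)=\vartheta(z)$ and $\vartheta(z+\tau)=e^{-\pi\mathrm i\tau-2\pi\mathrm iz}\vartheta(z)$.

Take $\tau$ purely imaginary. Then $\theta$ is real and $\vartheta$ is positive on the real line. Take $G$ positive and $x,y$ real and near zero. Choose real $(z_1,z_2,z_3,z_4)$ near $\frac18(-3,-1,1,3)$ with

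$$z_1+z_2+z_3+z_4=\sum_jy_j-\sum_ix_i,\tag{10}$$

and put $F(t)=\prod_r\theta(t-z_r)$. The transformation laws and (10) show that $w_{T(t)}(\sigma)/F(t)$ is elliptic for every $\sigma$. Its residues sum to zero, so

$$\sum_{r=1}^4\frac{w_{T(z_r)}}{F'(z_r)}=0.$$

The numbers $F'(z_r)$ alternate in sign. Consequently

$$w_{T(z_1)}+\lambda w_{T(z_3)}=\mu w_{T(z_2)}+\nu w_{T(z_4)}\qquad(\lambda,\mu,\nu>0),\tag{11}$$

where all four matrices are positive and

$$\lambda=\frac{F'(z_1)}{F'(z_3)}=-\frac{\theta(z_1-z_2)\,\theta(z_1-z_4)}{\theta(z_3-z_2)\,\theta(z_3-z_4)}.$$

Use (10) to eliminate $z_4$, and regard $\lambda$ as a meromorphic function of $z_2$. It vanishes at $z_2=z_1$, where the arguments in the denominator are near $\pm\frac12$. It is therefore nonconstant.

The parameters $(\tau,x,y,G,z_1,z_3,\lambda)$ arising in (11) thus cover a nonempty open subset of the real locus of $P$. Here the real locus means that $\tau$ is imaginary and the other coordinates are real. By the identity theorem, no proper analytic subset of $P$ contains such an open set. Shrinking it, we may assume throughout that $\Psi$ is a submersion, that Lemma 5.2 applies, and that the sum in (11) lies in $\Omega$.

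The complex differential of $\Psi$ is the complexification of its real differential. So the image of our open set is open among pairs of positive points of $V_4$. The two sides of (11) use four distinct points of $C$ and are different decompositions. By (a), there are no others. □

## 6 Consequences and limitations

The discarded root in [1, Lemma 3.1] comes from an actual second decomposition. Solving the six equations of the table for $200w_{H(3,2)}+31w_{H(0,5)}$ gives two further multiples of vectors $w_{H(a,b)}$, whose ratios $a/b$ are the roots of $21z^2-21z-8$. One root is negative, which is why the nonnegative decomposition is unique there. Theorem 1.2(b) shows that nonnegativity does not restore uniqueness in general.

There is also a consequence for estimation. Choose rational matrices in the open set of Theorem 1.2(b), and take integer counts proportional to $w_A+w_B$. The likelihood then has a unique maximizer in distribution space. That maximizer comes from exactly two mixtures up to label switching, both with strictly positive components.

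Separation is a sufficient condition in Theorem 1.1(a), and we do not classify the fibers of mixtures that fail it. For $k\ge3$, Theorem 1.1(b) gives special counterexamples and asserts no generic failure. We have not described the full region of positive double decompositions or computed the least $N$ in Theorem 4.2. The global ideal of $X$, left open in [1], is not determined here.

## References

[1] A. Ferudun, Strict likelihood multimodality and septic equations for two-component Birkhoff models, preprint, 28 September 2026.

[2] B. Sturmfels and V. Welker, Commutative algebra of statistical ranking, *Journal of Algebra* **361** (2012), 264–286.

[3] J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, *Linear Algebra and its Applications* **18** (1977), 95–138.

[4] E. S. Allman, C. Matias and J. A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, *Annals of Statistics* **37** (2009), 3099–3132.

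[5] N. D. Sidiropoulos and R. Bro, On the uniqueness of multilinear decomposition of $N$-way arrays, *Journal of Chemometrics* **14** (2000), 229–239.

[6] B. Tahmasebi, S. A. Motahari and M. A. Maddah-Ali, On the identifiability of finite mixtures of finite product measures, preprint (2018).

[7] Z. Zhao, P. Piech and L. Xia, Learning mixtures of Plackett–Luce models, *ICML 2016*. arXiv:1603.07323.

[8] A. Taveira Blomenhofer and A. Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335.

[9] L. Chiantini and C. Ciliberto, On the concept of $k$-secant order of a variety, *Journal of the London Mathematical Society* **73** (2006), 436–454.

[10] C. Bocci and L. Chiantini, On the identifiability of binary Segre products, arXiv:1105.3643, Proposition 4.1.

[11] E. Angelini, C. Bocci and L. Chiantini, Real identifiability vs complex identifiability, arXiv:1608.07197.

[12] R. Rado, A theorem on independence relations, *Quarterly Journal of Mathematics* **13** (1942), 83–89.

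[13] I. G. Korepanov, Exact solution for a matrix dynamical system with usual and Hadamard inverses, arXiv:nlin/0303007.
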